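# Global optimality at active bounds in model predictive control via a critical tracking exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baayen and Postek showed that a Karush–Kuhn–Tucker (KKT) point of a regular model predictive control problem is globally optimal if no control bound is active. Their tracking objectives $\sum_i|y_i-r_i|^p$ allow any $p\ge2$. We ask whether $p$ can be chosen so that *every* KKT point is globally optimal. We attach a number $\kappa\in[0,\infty]$ to the plant and prove that tracking problems with errors at most $E$ have a single KKT point, for all bounds, weights and targets, if and only if $p\ge1+\kappa E$. The same threshold separates fast convergence of local search from NP-hardness. For a generic plant, $\kappa$ is finite exactly when no minor of the control-to-output Jacobian vanishes. We determine the sharp horizon-independent exponent for a hydropower reservoir, and show that a finite exponent exists for a river reach without inertia but need not exist with it.

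## 1 Introduction

Nonlinear model predictive control (MPC) problems are usually solved by local search, which returns a KKT point. Baayen and Postek [3] explain the quality of such points by *hidden invexity*: once the states are eliminated, the objective is a convex function of a map $T$ with invertible Jacobian. Interior KKT points are then global minima. At active bounds their guarantee covers only part of the feasible set, because the set $Y$ of attainable outputs need not be convex.

Active bounds are common, and they occur in the river example of [3]. The engineer cannot change the plant or the capacity of a gate, but does choose the objective. It is therefore natural to ask: *for which plants, and for which exponents $p$, is every KKT point globally optimal?*

Work on hidden convexity assumes that one change of variables makes both the objective and the feasible set convex [7, 8]. When two different changes are needed, as here, the general problem is NP-hard [8]. A test on the boundary is available for problems with two degrees of freedom [5], and curvature conditions are classical for least squares with small residuals [6].

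The idea of convexifying by powers or exponentials comes from multi-objective optimization [13, 14]; see [11] for bounds on the power and [16] for recent work. Those results concern which efficient points are *global* minima of a weighted sum. They do not exclude other local minima, and we shall see that for many plants no exponent does.

We answer the question from three sides.

(a) For optimal control, we give the exact critical exponent for any number of controls. From this exponent on, global optimality also survives bounds on the outputs, which [3] excludes.

(b) For mathematical optimization, we show that the critical exponent is also a threshold of computational complexity.

(c) For nonlinear analysis, we show when the exponent is finite. The determinant condition of [3] has to be extended to all minors. The objective and the constraints then share one invexity kernel in the sense of [12, 15], the object that [3] identifies as hard to find in applications.

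Section 2 defines the problems and the number $\kappa$. Section 3 states and proves the general results, and Section 4 applies them to water systems.

## 2 Regular tracking problems

In [3] the states solve $c(x,u)=0$ and the outputs are $y=g(x)$. We work with the resulting map $T:u\mapsto y$.

**Definition 2.1.** A *regular plant* is a $C^2$ map $T:\Omega\to\mathbb R^m$, on a bounded open box $\Omega\subset\mathbb R^n$, whose Jacobian $J(u)$ has rank $n$ everywhere.

For $m=n$ the rank requirement is the output controllability condition of [3]. Allowing $m>n$ lets us count further states, or the controls themselves, as outputs. The requirement makes $T$ only locally injective, and we do not assume more.

For a compact box $U\subset\Omega$, possibly with sides of length zero, and $C^2$ costs $\ell_i$, consider

$$\min_{u\in U}\ F(u):=\sum_{i=1}^m\ell_i(T_i(u)).\tag{$\mathcal P$}$$

A point $u\in U$ is a KKT point exactly when $\partial_jF(u)(v_j-u_j)\ge0$ for all $j$ and all $v\in U$.

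**Definition 2.2.** Let $p\ge2$ and $E>0$. Problem $(\mathcal P)$ is a *$(p,E)$-tracking problem* if $\ell_i(y)=w_i|y-r_i|^p$ with $w_i>0$, and $|T_i(u)-r_i|\le E$ for all $i$ and all $u\in U$.

**Definition 2.3.** A pair $(\mu,h)\in\mathbb R^m\times\mathbb R^n$ is *complementary* at $u$ if $(J(u)^\top\mu)_j\,h_j=0$ for all $j$. The *distortion* of the plant is the least $\kappa\ge0$ such that

$$\big|\mu^\top T''(u)[h,h]\big|\le\kappa\sum_i|\mu_i|\,(J(u)h)_i^2\tag{1}$$

for all $u\in\Omega$ and all pairs complementary at $u$. If there is no such number, $\kappa=\infty$.

To interpret this, let $\mu_i=\ell_i'(T_i(u))$ be the marginal costs. Then

$$\nabla F=J^\top\mu,\qquad h^\top\nabla^2F\,h=\sum_i\ell_i''\,(Jh)_i^2+\mu^\top T''[h,h].\tag{2}$$

At a KKT point, a complementary $h$ moves only controls whose bound multiplier is zero. Inequality (1) compares the two terms of the Hessian in such directions, for costs of the following kind.

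**Definition 2.4.** A cost $\ell$ is *$\alpha$-steep* on an interval if $\ell''\ge\alpha|\ell'|$ there.

The functions $e^{\pm\alpha y}$ are $\alpha$-steep. So is $w|y-r|^p$ for $|y-r|\le(p-1)/\alpha$, which is how the exponent enters.

**Example 2.1.** Affine plants have $\kappa=0$. So does $T(u)=(u_1,u_1u_2)$ for $u_1>0$, since complementarity forces $\mu_2h_2=0$.

**Example 2.2.** The plant $T(u)=(u_1\cos u_2,u_1\sin u_2)$, $u_1>0$, of [3] has $\kappa=\infty$ if $\Omega$ meets the line $u_2=0$. To see this, take $\mu=(1,0)$ and $h=(0,1)$ at a point of that line.

## 3 The critical exponent

### 3.1 Introduction and the main results

We say that a vector $\eta$ *conforms* to $z$ if $\eta_j=t_jz_j$ with $t_j\ge0$ for every $j$. For $\alpha>0$ put

$$\phi_-(s)=\frac{1-e^{-\alpha s}}{\alpha},\qquad\phi_+(s)=\frac{e^{\alpha s}-1}{\alpha}.$$

Both numbers have the sign of $s$, and $\phi_-(s)\le s\le\phi_+(s)$. Proofs are given in Sections 3.2–3.4.

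**Theorem 3.1.** *Consider a regular plant. Let $p\ge2$, $E>0$ and $\alpha=(p-1)/E$. The following are equivalent.*

1. *$p\ge1+\kappa E$, that is, $\kappa\le\alpha$.*
2. *For all $u,v\in\Omega$ there is a vector $\eta$ conforming to $v-u$ such that, with $\Delta=T(v)-T(u)$,*
$$\phi_-(\Delta_i)\le(J(u)\eta)_i\le\phi_+(\Delta_i)\qquad\text{for all }i.$$
3. *For every box $U$ and all costs $\ell_i$ that are $\alpha$-steep on $T_i[U]$, every KKT point of $(\mathcal P)$ is a global minimum.*
4. *Every $(p,E)$-tracking problem has exactly one KKT point.*
5. *No $(p,E)$-tracking problem has a non-global local minimum.*

*If these statements hold, $T$ is injective.*

We call $1+\kappa E$ the *critical exponent*. It is exact in the worst case over bounds, weights and targets; an individual problem may have a single KKT point below it.

Statement 2 explains the relation to [3]. The usual invexity kernel solves $J(u)\eta=\Delta$. It serves every convex objective, but it may point out of $U$. Steep costs tolerate an error in each component of this equation. The tolerance is enough to turn $\eta$ into $U$ precisely when $\kappa\le\alpha$.

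The kernel depends on neither the costs nor the bounds, which gives the first corollary.

**Corollary 1.** *Let $\kappa\le\alpha$. Add to $(\mathcal P)$ bounds on the outputs and finitely many constraints $\sum_i\ell_{ki}(T_i(u))\le c_k$. If all $\ell_i$ and $\ell_{ki}$ are $\alpha$-steep on $T_i[U]$, then every KKT point is a global minimum.*

The second corollary exhibits a convex set that takes the place of $Y=T[U]$. Exponentials act componentwise.

**Corollary 2.** *If $\kappa\le\alpha$, then $\{(e^{\alpha y},e^{-\alpha y}):y\in Y\}+\mathbb R^{2m}_+$ is convex.*

We next ask when $\kappa$ is finite. Write $J_{C,S}$ for the submatrix with rows $C$ and columns $S$.

**Theorem 3.2.** *Let $T$ be $C^2$, with Jacobian of rank $n$, on a neighbourhood of $\overline\Omega$.*

*(a) If every minor of $J$ vanishes either everywhere or nowhere on $\overline\Omega$, then $\kappa<\infty$.*

*(b) If $\det J_{C,S}(u)=0$ and $\partial_j\det J_{C,S}(u)\ne0$ for some $C,S$, some $u\in\Omega$ and some $j\in S$, then $\kappa=\infty$. Moreover, for every $p>2$ and $E>0$, some $(p,E)$-tracking problem with unit weights has a non-global local minimum.*

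*(c) The plants for which no minor vanishes on $\overline\Omega$, together with those in case (b), form an open dense set in the $C^2$ topology.*

Thus a generic plant behaves in one of two opposite ways. In case (a), for any given target, all large exponents give a single KKT point. In case (b), every exponent above two can fail, however small the tracking errors. The restriction $j\in S$ is needed, by Example 2.1. Case (a) persists when the controls are appended to the outputs, so it also accommodates steep control costs.

Conditions on minors have well-known qualitative relatives. Positive principal minors give injectivity on a box [9]. The closest relative is the theory of monotone maps [4], which links a constant matroid of coordinates to connected intersections with coordinate cones.

The last theorem shows that the failure below the critical exponent is not peculiar to local search. Let $L>0$ be a Lipschitz constant of $\nabla F$ on $U$, and let $\sigma>0$ be a lower bound for the singular values of $J$ on $U$. With $\Pi_U$ the projection onto $U$, the projected gradient step is $\Phi(u)=\Pi_U(u-\nabla F(u)/L)$.

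**Theorem 3.3.** *(a) Consider a $(p,E)$-tracking problem with $p\ge1+\kappa E$. From any starting point with optimality gap $\delta_0>\varepsilon$, iterating $\Phi$ gives a gap of at most $\varepsilon$ within*

$$\frac{16LR^2}{\varepsilon}+\Big\lceil\log_2\frac{\delta_0}{\varepsilon}\Big\rceil\ \text{ steps},\qquad R:=\frac{\sqrt m\,E\,(e^{2(p-1)}-1)}{(p-1)\,\sigma}.$$

*(b) Fix an integer $p\ge2$ and a number $K$ with $p<1+K$. For some $c>0$ it is NP-hard to compute the optimal value of a $(p,1)$-tracking problem within $cn^{-6}$. This holds even for quadratic plants with $m=n$, lower triangular Jacobian, $\kappa\le K$, and $L$ and $1/\sigma$ bounded by constants.*

### 3.2 Proof of Theorem 3.1 and its corollaries

Call $h\neq0$ *free* at $u$ if $\partial_jF(u)h_j=0$ for all $j$. We need two lemmas, valid for any $C^2$ function $F$. The first is a form of the classical mountain pass argument.

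**Lemma 1.** *Suppose that $h^\top\nabla^2F(u)h>0$ at every KKT point $u$ of $F$ on $U$ and for every $h$ free at $u$. Then there is exactly one KKT point.*

*Proof.* A minimizer exists and is a KKT point. We first show that every KKT point $u$ is a strict local minimum. Otherwise there are points $u+t_kh^k\in U$ with values at most $F(u)$, where $t_k\downarrow0$ and the unit vectors $h^k$ converge to some $h$. All products $\partial_jF(u)h_j^k$ are non-negative. Taylor's formula then shows that $h$ is free and $h^\top\nabla^2F(u)h\le0$, a contradiction.

The map $\Phi$ is continuous, its fixed points are the KKT points, and it satisfies the standard descent inequality

$$F(\Phi(u))\le F(u)-\tfrac L2\|\Phi(u)-u\|^2.\tag{3}$$

Suppose $u\ne v$ are KKT points. Let $c$ be the infimum of the levels $c'$ for which $u$ and $v$ lie in one connected component of $U\cap\{F\le c'\}$. For $c'>c$ these components are nested, compact and connected. Their intersection $Z$ is therefore compact and connected, contains $u$ and $v$, and satisfies $F\le c$.

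No KKT point in $Z$ has value $c$, since it would be isolated in $Z$. By (3), $F<c$ on $\Phi[Z]$. This set is compact, connected, and contains $u$ and $v$, contrary to the choice of $c$. ∎

**Lemma 2.** *Suppose that $h^\top\nabla^2F(u)h<0$ for some $h$ free at $u$. Then every neighbourhood of $u$ contains a full-dimensional box on which $F$ has a non-global local minimum.*

*Proof.* Choose such an $h$ with minimal support $S$, and rescale and reflect coordinates so that $h_j=1$ on $S$. Put $q(x)=\frac12x^\top\nabla^2F(u)x$ for $x\in\mathbb R^S$. By minimality, $q(x)\ge0$ whenever some $x_j=0$. Let $-\gamma<0$ be the minimum of $q$ on $[-1,0]^S$. Its minimum on $[0,2]^S$ is then $-4\gamma$.

Consider the box of points $u+(\tau x,\tau^3x')$ with $x\in[-1,2]^S$ and $x'\in[0,1]^{S^c}$. On it, $(F-F(u))/\tau^2\to q(x)$ uniformly as $\tau\downarrow0$. For small $\tau$, a minimizer of $F$ over the part $x\le0$ therefore has all $x_j<0$. It is a local minimum on the whole box, and the part $x\ge0$ contains a better point. ∎

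**1 implies 2 and injectivity.** Take $\ell_i(y)=a_ie^{\alpha y}+b_ie^{-\alpha y}+\text{const}$ with $a_i,b_i>0$. Then $\ell_i''>\alpha|\ell_i'|$. If $h$ is free, (1) and (2) give

$$h^\top\nabla^2F\,h\ge\sum_i(\ell_i''-\alpha|\ell_i'|)(Jh)_i^2>0.$$

By Lemma 1, such costs have exactly one KKT point on every box.

Fix $u,v\in\Omega$ and let $U$ be the box they span. If $T(u)=T(v)$, both points minimize $\sum_i\cosh(\alpha(T_i-T_i(u)))$, so $u=v$. Hence $T$ is injective.

Suppose no vector $\eta$ as in statement 2 exists. Then the polyhedral cone $\{J(u)\eta:\eta\text{ conforms to }v-u\}$ misses the compact box $\prod_i[\phi_-(\Delta_i),\phi_+(\Delta_i)]$. By separation, some linear functional $\mu$ is non-negative on the cone and negative on the box. Writing $\mu=\mu^+-\mu^-$ for its positive and negative parts, we get

$$\sum_i\big(\mu_i^+\phi_+(\Delta_i)-\mu_i^-\phi_-(\Delta_i)\big)<0.$$

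For $\varepsilon>0$ define

$$\ell_i(y)=(\mu_i^++\varepsilon)\,\phi_+(y-T_i(u))-(\mu_i^-+\varepsilon)\,\phi_-(y-T_i(u)).$$

These costs have the form above, and $\nabla F(u)=J(u)^\top\mu$. Since $\mu$ is non-negative on the cone, $u$ is a KKT point on $U$, and hence the global minimum. But $F(v)<0=F(u)$ for small $\varepsilon$, a contradiction.

**2 implies 3.** If $\ell$ is $\alpha$-steep, both functions $s\mapsto e^{\mp\alpha s}\ell'(y+s)$ are non-decreasing. Comparing with $s=0$ and integrating gives $\ell(y+s)-\ell(y)\ge\ell'(y)\phi_\pm(s)$. Since $(J(u)\eta)_i$ lies between $\phi_-(\Delta_i)$ and $\phi_+(\Delta_i)$,

$$\ell_i(T_i(v))-\ell_i(T_i(u))\ge\ell_i'(T_i(u))\,(J(u)\eta)_i.\tag{4}$$

Summing over $i$ yields the invexity inequality

$$F(v)-F(u)\ge\nabla F(u)^\top\eta.\tag{5}$$

If $u$ is a KKT point and $v\in U$, the right side is non-negative, because $\eta$ conforms to $v-u$.

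**1 implies 4.** Tracking costs satisfy $\ell_i''>\alpha|\ell_i'|$ for $0<|y-r_i|<E$. So (4) is strict whenever $\Delta_i\ne0$. As $T$ is injective, each KKT point is strictly better than every other point of $U$.

**Each of 3 and 4 implies 5.** Local minima are KKT points, and tracking costs are $\alpha$-steep.

**5 implies 1.** Suppose $\kappa>\alpha$. After possibly changing the sign of $\mu$, there are a complementary pair at some $u$ and a number $E'\in(0,E)$ with

$$\mu^\top T''(u)[h,h]+\frac{p-1}{E'}\sum_i|\mu_i|(J(u)h)_i^2<0.$$

Put $r_i=T_i(u)-E'\operatorname{sgn}\mu_i$. If $\mu_i\ne0$, put $w_i=|\mu_i|/(pE'^{\,p-1})$, so that $\ell_i'=\mu_i$ and $\ell_i''=(p-1)|\mu_i|/E'$ at $T_i(u)$. If $\mu_i=0$, then $\ell_i'=0$ and $\ell_i''\le2w_i$ there, and we take $w_i$ small.

By (2), $h$ is free and $h^\top\nabla^2F(u)h<0$. Near $u$ all errors are below $E$, so Lemma 2 contradicts statement 5. This proves the theorem. ∎

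*Proof of Corollary 1.* Let $u$ be a KKT point, with multipliers $\lambda_k\ge0$ for the added constraints and $\nu\in\mathbb R^m$ for the output bounds. Put $\mathcal L=F+\sum_k\lambda_k(\sum_i\ell_{ki}\circ T_i-c_k)$. For feasible $v$, the KKT conditions give $(\nabla\mathcal L(u)+J(u)^\top\nu)^\top\eta\ge0$ and $\nu_i\Delta_i\le0$. Since $(J(u)\eta)_i$ has the sign of $\Delta_i$, we get $\nabla\mathcal L(u)^\top\eta\ge0$. Applying (5) to $\mathcal L$ gives $F(v)\ge\mathcal L(v)\ge\mathcal L(u)=F(u)$. ∎

*Proof of Corollary 2.* Put $\Psi=(e^{\alpha T},e^{-\alpha T})$ and let $z$ be a convex combination of points of $\Psi[U]$. Let $u$ minimize $\|(\Psi-z)^+\|^2$ on $U$, and put $a=(\Psi(u)-z)^+$. Then $u$ is a KKT point of $a^\top\Psi$, and so a global minimum by statement 3. Hence $\|a\|^2=a^\top(\Psi(u)-z)\le0$, that is, $\Psi(u)\le z$. ∎

### 3.3 Proof of Theorem 3.2

A non-zero vector of a subspace is *elementary* if its support is minimal. Rockafellar [17] proved that every vector of a subspace of $\mathbb R^m$ is a sum of elementary vectors of that subspace which conform to it.

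Write $J_S$ for the columns of $J$ in $S$. If $h$ has support $S$, complementarity means $\mu\in\ker J_S^\top$. Over a conforming decomposition of $\mu$, the left side of (1) is subadditive and the right side is additive. This gives the following reduction.

**Lemma 3.** *It suffices to verify (1), for each $S$, for $h$ supported in $S$ and $\mu$ elementary in $\ker J_S(u)^\top$.*

**(a)** The support $C$ of an elementary $\mu$ is a minimal dependent set of rows of $J_S(u)$. By hypothesis every submatrix of $J$ has constant rank, so $C$ has this property on all of $\overline\Omega$.

Put $M=J_{C,S}$ and normalize one entry of $\mu$ to $1$. By Cramer's rule, the solution $\mu(u)\in\mathbb R^C$ of $\mu^\top M(u)=0$ is $C^1$. Its entries never vanish, so they are bounded above and away from zero in absolute value.

For $k,k'\in\mathbb R^S$, differentiate the identity $\mu(u)^\top M(u)k=0$ in the direction $k'$:

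$$\mu^\top T''[k,k']=-(D\mu\,k')^\top Mk.$$

The right side vanishes for $k\in\ker M$. Therefore $\mu^\top T''[h,h]$ is unchanged when $h$ is replaced by $M^\dagger Mh$, where $M^\dagger$ is the pseudo-inverse. Since $M$ has constant rank, $M^\dagger$ is bounded on $\overline\Omega$. Hence

$$|\mu^\top T''[h,h]|\le c_1\|Mh\|^2\le c_2\sum_i|\mu_i|(Jh)_i^2$$

with constants independent of $u$ and $h$. There are finitely many pairs $(C,S)$, so $\kappa<\infty$.

**(b)** Let $M=J_{C,S}(u)$. Jacobi's formula reads $\partial_j\det M=\operatorname{tr}(\operatorname{adj}M\;\partial_jM)$, so $\operatorname{adj}M\ne0$. As $M$ is singular, $\operatorname{adj}M=d\mu^\top$ with $Md=0$ and $\mu^\top M=0$. Extend $d$ and $\mu$ by zeros. With $\mathbf e_j$ the unit vector, the formula becomes $\mu^\top T''(u)[d,\mathbf e_j]\ne0$.

For every $s\in\mathbb R$, the vector $h=\mathbf e_j+sd$ is supported in $S$, so $(\mu,h)$ is complementary. The entries $(Jh)_i$, $i\in C$, do not depend on $s$, whereas $\mu^\top T''[h,h]$ is a non-constant polynomial in $s$. Thus $\kappa=\infty$.

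Choose the sign of $\mu$ so that this polynomial is unbounded below. With unit weights, choose targets such that $\ell_i'(T_i(u))=t\mu_i$, where $t>0$ is so small that all errors at $u$ are below $E$. For $p>2$ we have $\ell_i''(T_i(u))=0$ whenever $i\notin C$. By (2), $h^\top\nabla^2F(u)h<0$ for a suitable $s$, and Lemma 2 applies.

**(c)** Both conditions are open, the second by the intermediate value theorem. Suppose some $\det J_{C,S}$ vanishes on $\overline\Omega$ at one point at least. Adding a small linear map to $T$ gives $J_{C,S}$ corank one at a nearby $u\in\Omega$; define $d$ and $\mu$ there as above. Adding a small multiple of $v\mapsto(d^\top(v-u))^2\mu$ leaves $J(u)$ unchanged and makes $\mu^\top T''(u)[d,d]\ne0$. This number is the derivative of the minor along $d$, which is supported in $S$. So (b) applies. ∎

### 3.4 Proof of Theorem 3.3

**(a)** Let $v$ be the minimizer, let $u^+=\Phi(u)$, and let $\eta$ be the kernel for the pair $(u^+,v)$. Since $|\Delta_i|\le2E$, we have $\|\eta\|\le\sqrt m\,\phi_+(2E)/\sigma=R$. Projection onto a box acts coordinatewise, so $(\nabla F(u)+L(u^+-u))^\top\eta\ge0$. With (5) this gives

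$$F(u^+)-F(v)\le\big(\nabla F(u)-\nabla F(u^+)+L(u^+-u)\big)^\top\eta\le2LR\,\|u^+-u\|.$$

By (3), successive gaps satisfy $\delta_k-\delta_{k+1}\ge\delta_{k+1}^2/(8LR^2)$. So at most $1+8LR^2/(2^i\varepsilon)$ of them lie in $(2^i\varepsilon,2^{i+1}\varepsilon]$. Summing over $i$ gives the bound.

**(b)** We reduce from unweighted maximum cut [10]. Fix rationals $E'\in(0,1)$ and $\gamma>0$ such that $\beta:=(p-1)/E'$ satisfies $\beta+\gamma<K$.

Take two disjoint copies of the input graph. Let their union have $k$ vertices, Laplacian $\Lambda$ and maximum cut $\chi$. Recall that $0\preceq\Lambda\preceq kI$. Put $A=\beta I+\gamma\Lambda/k$ and $n=k+1$. For $u=(x,z)\in\mathbb R^k\times\mathbb R$, with $\bar x$ the mean of $x$, define

$$T(x,z)=\Big(x,\ z-\bar x-\frac{x^\top Ax}{2k}\Big),\qquad\Omega=(-\omega,\omega)^n.$$

The left side of (1) is at most $(\beta+\gamma)|\mu_n|k^{-1}\sum_{j\le k}h_j^2$. If $j\le k$ and $h_j\ne0$, complementarity gives $\mu_j=\mu_n(1+(Ax)_j)/k$. Since $|(Ax)_j|\le(\beta+2\gamma)\omega$,

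$$\kappa\le\frac{\beta+\gamma}{1-(\beta+2\gamma)\omega}\le K$$

for a small constant $\omega$.

Choose weights $(1/k,\dots,1/k,1)$, targets $r_i=-E'$, and $U=[-\tau,\tau]^k\times[0,\tau^3]$. All outputs are $O(\tau)$ on $U$. For small $\tau$ this is therefore a $(p,1)$-tracking problem, and $L$ and $1/\sigma$ are bounded by constants. With $b=pE'^{\,p-1}$ we have $|y+E'|^p=E'^{\,p}+b(y+\beta y^2/2)+O(|y|^3)$. Hence, uniformly in $k$,

$$F=2E'^{\,p}+\frac b2\Big(\beta\bar x^2-\frac{\gamma}{k^2}\,x^\top\Lambda x\Big)+O(\tau^3).$$

The maximum of $x^\top\Lambda x$ on the cube is $4\tau^2\chi$. It is attained with $\bar x=0$, by using opposite signs on the two copies. So

$$\min_UF=2E'^{\,p}-2b\gamma\tau^2\chi/k^2+O(\tau^3).$$

Let $\tau$ be a small rational constant times $k^{-2}$. Then the minimum, known within $cn^{-6}$ for a small constant $c$, determines the integer $\chi$. ∎

## 4 Application to water systems

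### 4.1 Reservoirs

Consider a plant with a single state, $y_t=f_t(y_{t-1},u_t)$ for $t=1,\dots,n$, with $n\geq2$ and $y_0$ fixed. Assume that $f_t$ is $C^2$ and that neither of its partial derivatives vanishes along the trajectories. For $s<t$ let $G_{s,t}$ be the map from $y_s$ to $y_t$ with the intervening controls frozen. Its derivatives are evaluated at $T_s(u)$.

**Theorem 4.1.** *For such a plant,*

$$\kappa=\sup_{u\in\Omega}\ \max_{1\le s<t\le n}\ \frac{|G_{s,t}''|}{|G_{s,t}'|\,(1+|G_{s,t}'|)}.\tag{6}$$

*Proof.* We use Lemma 3. Given $S$, divide the times into blocks, starting a new block at each element of $S$. If $s<t$ lie in one block, then $T_t=G_{s,t}(T_s)$ as the controls in $S$ vary. So row $t$ of $J_S$ is $G_{s,t}'$ times row $s$. The first rows of the blocks form an invertible triangular matrix.

The elementary vectors are thus the multiples of $\mathbf e_t$ with $t<\min S$, and of $\mathbf e_t-G_{s,t}'\mathbf e_s$ with $s<t$ in one block. For the former, both sides of (1) vanish. For the latter, with $d=(Jh)_s$, inequality (1) reads

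$$|G_{s,t}''|\,d^2\le\kappa\,(|G_{s,t}'|+|G_{s,t}'|^2)\,d^2.$$

Every pair $s<t$ occurs with $d\neq0$, by taking $S=\{s\}$. ∎

Formula (6) can be estimated by the chain rule for distortion, familiar from one-dimensional dynamics:

$$\frac{G_{s,t}''}{G_{s,t}'}=\sum_{k=s+1}^t\frac{\partial_y^2f_k}{\partial_yf_k}\,G_{s,k-1}',\qquad G'_{s,s}=1.\tag{7}$$

For instance, if $|\partial_yf_k|\le\rho<1$ and $|\partial_y^2f_k/\partial_yf_k|\le\nu$, then $\kappa\le\nu/(1-\rho)$ for every horizon.

The hydropower example of [3] is not contractive, but it too admits a uniform bound. With head $z_t$, generation $u_t\ge0$ and given inflows $q_t$, its extension to $n$ steps is

$$z_t=z_{t-1}+q_t-u_t/z_{t-1},\qquad y=z.$$

Its set $Y$ is not convex, because an upper bound on $u_t$ bounds $z_t$ from below by a strictly concave function of $z_{t-1}$.

**Corollary 3.** *Suppose that the head stays at or above $z_{\min}>0$ on $U\subset[0,\infty)^n$. Then every $(p,E)$-tracking problem for this plant has exactly one KKT point if*

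$$p\ge1+2E/z_{\min}.$$

*This holds for all horizons and inflows, and the constant $2$ cannot be lowered.*

*Proof.* Here $a_k:=\partial_yf_k=1+u_k/z_{k-1}^2\ge1$ and $|\partial_y^2f_k|=2(a_k-1)/z_{k-1}$. Since $(a_k-1)G_{s,k-1}'=G_{s,k}'-G_{s,k-1}'$, the bound obtained from (7) telescopes:

$$|G_{s,t}''/G_{s,t}'|\le\frac{2}{z_{\min}}\,(G_{s,t}'-1).$$

The quotients in (6) are therefore strictly below $2/z_{\min}$ on $U$, and hence on an open box containing $U$. Theorem 3.1 applies.

For sharpness, take a steady state with head $z$ just above $z_{\min}$, generation $u>0$ and inflow $u/z$. With $a=1+u/z^2$, the quotient in (6) equals

$$\frac{2}{za}\cdot\frac{a^{t-s}-1}{a^{t-s}+1}.$$

It approaches $2/z$ as first $t-s\to\infty$ and then $u\to0$. Apply Theorem 3.1 on a small box around this steady control. ∎

In particular, quadratic tracking has a single KKT point whenever the attainable errors are at most half the minimum head.

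### 4.2 A river reach without inertia, and radial pipe networks

As in [3], consider a reach with $N$ level nodes, a given inflow $Q_0^t$, a gate discharge $Q_N^t=u_t$, and the output $y_t=H_N^t$. Dropping the inertial terms from the Saint-Venant equations and stepping implicitly in time gives

$$V_k(H_k^t)-V_k(H_k^{t-1})+\Delta t\,(Q_k^t-Q_{k-1}^t)=0,\qquad Q_k^t=q_k(H_k^t,H_{k+1}^t)\quad(1\le k<N).$$

Assume that the levels are $C^2$ functions of $u$ near $\overline\Omega$, and that along them $V_k'>0$ and $\partial_1q_k>0>\partial_2q_k$. The sign conditions hold for the Chézy law in a wet rectangular channel with upstream-evaluated conveyance, provided the water surface slopes downstream.

**Theorem 4.2.** *This plant is regular and has $\kappa<\infty$, for every $N$ and $n$.*

*Proof.* Let $M$ be the Jacobian of the balance equations with respect to all levels. It is block triangular in time, and its diagonal blocks are strictly column diagonally dominant with positive diagonal. So all its principal minors are positive.

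Its off-diagonal entries are non-positive. Draw an arc $a\to b$ when $M_{ba}<0$. Independently of $u$, this gives the planar space–time grid, with arcs in both directions in space and forward in time. The matrix $J$ is $-\Delta t$ times the restriction of $M^{-1}$ to the gate nodes $(N,t)$, which we identify with their times.

We use the Lindström–Gessel–Viennot formula for graphs with cycles [18]:

$$\det(M^{-1})_{C,S}=\frac1{\det M}\sum_{P}\operatorname{sgn}(P)\,\det M[P^c]\prod_{(a\to b)\in P}(-M_{ba}).\tag{8}$$

Here $P$ runs over systems of vertex-disjoint paths from $S$ to $C$. The sign is that of the induced bijection, and $M[P^c]$ is the principal submatrix on the unvisited nodes.

A time in $S\cap C$ must form a path of length zero. Every other path leads from a time $s$ to a time $t>s$. The gate nodes lie in order on the outer face, so two disjoint paths cannot interlace as $s<s'<t<t'$. Thus, scanning forward in time, each end point is joined to the latest start point not yet used.

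The bijection is therefore the same for all $P$, and all terms in (8) have one sign. A minor of $J$ vanishes everywhere if there is no path system, and nowhere otherwise. Principal minors are of the second kind, so the plant is regular. Theorem 3.2(a) completes the proof. ∎

The same argument covers steady flow in a tree of pipes with one node at fixed head. The controls are injections at some other nodes, the outputs are the heads there, and each pipe flow is a $C^2$ function of its head difference with positive derivative. Now $M$ is a grounded Laplacian. The sum (8) has at most one term, since an edge is used exactly when the numbers of start and end points on one side of it differ.

Unlike Corollary 3, these results give no uniform bound. The exponent they provide may grow with the size of the model.

### 4.3 The effect of inertia

Theorem 4.2 does not extend to models with inertia. Take two level nodes, $H$ upstream and $y$ at the gate, and three time steps. In scaled units, with constant inflow $q>0$ and inertia $\iota$, let

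$$H_t=H_{t-1}+q-Q_t,\qquad y_t=y_{t-1}+Q_t-u_t,\qquad\iota(Q_t-Q_{t-1})=H_t-y_t-\tfrac12Q_t^2.$$

Start from the steady state, and let $\Omega$ be a small box around $u=(q,q,q)$. For $\iota=0$ Theorem 4.2 applies.

With $a_t=1+\iota+Q_t$, the linearized equations are

$$a_t\,\delta Q_t=\iota\,\delta Q_{t-1}+\delta H_{t-1}-\delta y_t,\qquad\delta H_t=\delta H_{t-1}-\delta Q_t,\qquad\delta u_t=\delta Q_t-\delta y_t+\delta y_{t-1}.$$

The map $\delta y\mapsto\delta u$ is triangular with diagonal entries $-1-1/a_t$, so the plant is regular. For $\delta y=(1,0,0)$ we find $\delta Q_1=-1/a_1$, then $\delta Q_2=(1-\iota)/(a_1a_2)$, and finally

$$\frac{\det J_{\{2,3\},\{1,2\}}}{\det J}=(J^{-1})_{31}=\delta Q_3=\frac{Q_2-\iota(\iota-3)}{a_1a_2a_3}.$$

Let $\iota>3$ and $q=\iota(\iota-3)$. This minor then vanishes at the steady state. Its derivative with respect to $u_2$ does not, because $\partial Q_2/\partial u_2=1/(1+a_2)$.

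By Theorem 3.2(b), $\kappa=\infty$. Hence, for every $p\ge2$ and every $E>0$, this regular plant has a $(p,E)$-tracking problem with a non-global local minimum. The model is a simplified one, and we make no claim about the particular numerical instance in [3].
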